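# Multi–Instantons and Cauchy Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the explicit two–loop formulae of Mariño, Schiappa and Weiss for the $\ell$–instanton amplitudes of one–cut matrix models. The proof holds for every fixed $\ell$ and every real polynomial potential with a regular, off–critical one–cut solution, when the tunneled eigenvalues are integrated along a contour which avoids the cut and is dominated by one nondegenerate saddle. We write the amplitude exactly as an integral of an $\ell\times\ell$ determinant of the Christoffel–Darboux kernel. The standard asymptotics of orthogonal polynomials reduce this to a Cauchy determinant, and what remains is a Gaussian integral. No two–cut solution, regularization, perturbative free energy or multi–resolvent correlator is needed.

## 1. Introduction

The $1/N$ expansion of a matrix model receives exponentially small corrections from eigenvalues which leave the cut and sit at another saddle of the effective potential [1, 2]. For a general one–cut model, the one–instanton amplitude was computed to two loops in [3]. Mariño, Schiappa and Weiss [4] then found the amplitude for any number $\ell$ of instantons,

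$$
Z^{(\ell)}=\frac{G_2(\ell+1)}{(2\pi)^{\ell/2}}\,(g_s\hat q)^{\ell^2/2}\,e^{-\ell A/g_s}\Big\{1-g_s\big(\ell\,a+\ell^3\,b\big)+O(g_s^2)\Big\}. \tag{1.1}
$$

Here $G_2(\ell+1)=\prod_{i<\ell}i!$, and $A,\hat q,a,b$ are explicit in terms of the spectral curve.

There are two established routes to such formulae. The one in [4] solves the two–cut model in elliptic functions and shrinks one cut. This limit is singular, and it is regularized by a prescription which is then tested in examples.

The other route separates $\ell$ eigenvalues from the integral and treats them as determinant insertions in a model of rank $N-\ell$. Eniceicu, Mahajan, Murdia and Sen [5] obtained in this way a simpler derivation of (1.1) at one loop. Higher orders were computed for small $\ell$ in [6, 7], and for all $\ell$ in the cubic model in [8]. At two loops this method requires the free energies of genus zero and one, the planar one–, two– and three–point correlators, and the genus–one resolvent. Since the rank has changed, several of these must also be differentiated with respect to the 't Hooft parameter.

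In this paper we keep the rank equal to $N$. The amplitude $Z^{(\ell)}$ is the integral of an $\ell$–point density of the *unperturbed* model, and this density is a determinant whose normalization is known exactly. All the ingredients just listed are then replaced by one: the large $N$ expansion, to first order, of two orthogonal polynomials. This is a classical result on the perturbative sector, which involves neither $\ell$ nor the second saddle. The dependence on $\ell$ comes from Cauchy's determinant identity and three Gaussian moments.

We prove (1.1), with the explicit constants of [4] and with its error term, together with the corresponding formula for the free energy. The instanton number is arbitrary but fixed. The assumptions, (H1)–(H3) below, make precise what is meant by a generic one–cut background with a nondegenerate instanton saddle. In [4] the constants are reached as derivatives of regularized two–cut free energies. We compute them directly, and we neither use nor prove anything about the two–cut model.

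The tools are not new. The determinantal formula for eigenvalue densities is due to Gaudin, Mehta and Dyson [9]. Orthogonal polynomials were applied to a single instanton in [10], and Fredholm expansions were related to eigenvalue instantons of the Gross–Witten–Wadia model in [11]. Interactions of Cauchy type are familiar from the soliton description of instantons in the double–scaling limit [12]. A finite Gaussian ensemble near an exterior point also appears in the rigorous theory of the birth of a cut [13, 14]. Our contribution is to combine these ideas into a short proof of the complete two–loop formula.

Section 2 states the assumptions and derives the exact determinantal formula. In section 3 we expand the kernel and its determinants at large $N$. Section 4 contains the main theorem, its consequence for the free energy, and the comparison with [4], including the cubic model. We conclude in section 5. An appendix matches our normalization of the orthogonal polynomials with the literature.

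## 2. Multi–Instantons and Determinants: General Aspects

### 2.1 One–Cut Matrix Models

Let $V$ be a real polynomial, fix $t>0$, and put $g_s=t/N$. Given two contours $\mathcal C_1$ and $\mathcal C_2$, define

$$
Z(N-\ell,\ell)=\frac1{(N-\ell)!\,\ell!}\int_{\mathcal C_1^{N-\ell}\times\,\mathcal C_2^{\ell}}\Delta^2(\lambda)\prod_{i=1}^N e^{-V(\lambda_i)/g_s}\frac{d\lambda_i}{2\pi},\qquad
Z^{(\ell)}=\frac{Z(N-\ell,\ell)}{Z(N,0)}, \tag{2.1}
$$

where $\Delta$ is the Vandermonde determinant.

A one–cut solution consists of real endpoints $x_1<x_2$ and a polynomial $M_1$ such that

$$
y(x)=M_1(x)\sqrt{\sigma(x)}=V'(x)-\frac{2t}{x}+O(x^{-2}),\qquad \sigma(x)=(x-x_1)(x-x_2).
$$

Throughout, $\sqrt\sigma$ is cut along $[x_1,x_2]$ and behaves as $x$ at infinity. The effective potential, measured from either endpoint, is

$$
\Phi_j(x)=\int_{x_j}^x y(x')\,dx',\qquad \Phi\equiv\Phi_2 .
$$

It is defined modulo $4\pi i t$. Hence $\operatorname{Re}\Phi$ and $e^{\Phi/2g_s}$ are single–valued off the cut.

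The contours are simple and piecewise smooth, and they end in rays on which $\operatorname{Re}V$ grows like $|x|^{\deg V}$. We assume the following.

* **(H1)** $M_1>0$ on $[x_1,x_2]$.
* **(H2)** $\mathcal C_1$ follows the real axis, from left to right, through a neighborhood of $[x_1,x_2]$, and $\operatorname{Re}\Phi>0$ on $\mathcal C_1\setminus[x_1,x_2]$.
* **(H3)** $\mathcal C_2$ avoids the cut and passes through a simple zero $x_0$ of $M_1$, in a direction of steepest descent of $e^{-\Phi/g_s}$. The minimum of $\operatorname{Re}\Phi$ on $\mathcal C_2$ is attained only at $x_0$.

The first two conditions say that the background is off–critical and that it governs the integral over $\mathcal C_1$. In the third, $x_0$ may be a maximum, a minimum or a complex saddle of the effective potential. As in [4], we write $M_1(x)=(x-x_0)M(x)$.

### 2.2 An Exact Formula for the Amplitudes

Let $H_I$, for $I=1,2$, be the $N\times N$ moment matrix with entries $\int_{\mathcal C_I}x^{m+n}e^{-V/g_s}dx$, $0\le m,n<N$. The sum $\sum_\ell\zeta^\ell Z(N-\ell,\ell)$ is the eigenvalue integral over $\mathcal C_1+\zeta\mathcal C_2$. By Andréief's identity it equals $(2\pi)^{-N}\det(H_1+\zeta H_2)$. Therefore, if $Z(N,0)\ne0$,

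$$
\sum_{\ell=0}^N\zeta^\ell Z^{(\ell)}=\det\big(1+\zeta H_1^{-1}H_2\big).
$$

Since $\det(1+XY)=\det(1+YX)$, this is the Fredholm determinant on $\mathcal C_2$ of the finite–rank kernel

$$
K(x,\tilde x)=e^{-\frac{V(x)+V(\tilde x)}{2g_s}}\sum_{m,n=0}^{N-1}x^m\,(H_1^{-1})_{mn}\,\tilde x^n .
$$

Expanding in $\zeta$, we obtain

$$
Z^{(\ell)}=\frac1{\ell!}\int_{\mathcal C_2^\ell}\det_{1\le m,n\le \ell}K(\lambda_m,\lambda_n)\;d\lambda_1\cdots d\lambda_\ell . \tag{2.2}
$$

Let $p_n$ be the monic orthogonal polynomials for $e^{-V/g_s}dx$ on $\mathcal C_1$, and let $h_n=\int_{\mathcal C_1}p_n^2\,e^{-V/g_s}dx$. The Christoffel–Darboux formula reads

$$
K(x,\tilde x)=e^{-\frac{V(x)+V(\tilde x)}{2g_s}}\;\frac{p_N(x)\,p_{N-1}(\tilde x)-p_{N-1}(x)\,p_N(\tilde x)}{h_{N-1}\,(x-\tilde x)} . \tag{2.3}
$$

## 3. The Kernel at Large $N$

In this section we expand the integrand of (2.2). Put $L=x_2-x_1$ and introduce the coordinate

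$$
u=e^\theta=\sqrt{\frac{x-x_2}{x-x_1}},\qquad x=\frac{x_1+x_2}2-\frac L2\coth\theta . \tag{3.1}
$$

It maps the complement of the cut in the Riemann sphere onto the strip $S=\{|\operatorname{Im}\theta|<\pi/2\}$, and it sends $x=\infty$ to $\theta=0$. To treat both endpoints at once, set $L_1=-L$, $L_2=L$ and

$$
v_j=\frac{\sqrt{\sigma(x)}}{x-x_j},\qquad \alpha_j=\frac1{24L^2M_1(x_j)},\qquad \kappa_j=3+L_j\frac{M_1'(x_j)}{M_1(x_j)} . \tag{3.2}
$$

Thus $v_1=u$ and $v_2=1/u$.

### 3.1 Orthogonal Polynomials off the Cut

The one asymptotic result that we quote is the following [15, 16]. Its first correction is written out in sections 3.5 and 4 of [17].

**Plancherel–Rotach expansion.** *Assume (H1) and (H2). For large $N$, the polynomials $p_N$ and $p_{N-1}$ exist, and $Z(N,0)$ and $h_{N-1}$ are nonzero. There is a matrix $B_N$, independent of $x$ and of determinant $1/4\pi$, such that*

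$$
e^{-V/2g_s}\begin{pmatrix}p_N\\ p_{N-1}/h_{N-1}\end{pmatrix}=e^{-\Phi/2g_s}B_N\,f,\qquad
f=\begin{pmatrix}1&g_sr_+\\ g_sr_-&1\end{pmatrix}\begin{pmatrix}u^{1/2}\\ u^{-1/2}\end{pmatrix}+O(g_s^2), \tag{3.3}
$$

*locally uniformly off the cut. Here $r_\pm$ are the rational functions of $x$ which vanish at infinity, have poles only at the endpoints, and satisfy*

$$
(r_+,r_-)=\frac{(-5u,\;7/u)}{36\,\Phi_1}+O(1)\ \text{ at }x_1,\qquad
(r_+,r_-)=\frac{(7u,\;-5/u)}{36\,\Phi_2}+O(1)\ \text{ at }x_2 . \tag{3.4}
$$

The numbers $5$ and $7$ come from the first corrections to the asymptotics of $\mathrm{Ai}$ and $\mathrm{Ai}'$. References [15–17] take $\mathcal C_1=\mathbb R$. The appendix explains why their proof applies to any contour satisfying (H2), as was carried out for the cubic model in [18].

Since $(\Phi-V)/2g_s=-N\log x+O(1)$, the vector $f$ is holomorphic at $x=\infty$. By the maximum principle, the estimate in (3.3) therefore holds locally uniformly on all of $S$.

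The functions $r_\pm$ are easy to write down. With $w=1/v_j$ one has, for either endpoint,

$$
x-x_j=\frac{L_j\,w^2}{1-w^2},\qquad y\,dx=2L^2M_1(x)\,\frac{w^2\,dw}{(1-w^2)^3}.
$$

Integrating from $w=0$ gives

$$
\frac1{36\,\Phi_j}=\alpha_j\Big(v_j^3-\frac35\kappa_jv_j\Big)+O(1/v_j).
$$

Because $u^2$ is a Möbius function of $x$, the conditions (3.4) now yield, up to additive constants,

$$
r_+=7\alpha_2u^{-2}-\alpha_1\big(5u^4-3\kappa_1u^2\big),\qquad
r_-=7\alpha_1u^{2}-\alpha_2\big(5u^{-4}-3\kappa_2u^{-2}\big). \tag{3.5}
$$

### 3.2 The Kernel

From (3.1),

$$
x-\tilde x=\frac L2\,\frac{\sinh(\theta-\tilde\theta)}{\sinh\theta\,\sinh\tilde\theta},\qquad dx=\frac{L\,d\theta}{2\sinh^2\theta}.
$$

Insert (2.3) and (3.3) in (2.2). The factors $\sinh\theta$ cancel, and we find the exact formula

$$
Z^{(\ell)}=\frac1{\ell!}\int\det_{m,n} k(\theta_m,\theta_n)\prod_{m=1}^\ell e^{-\Phi(\theta_m)/g_s}\frac{d\theta_m}{4\pi},\qquad
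k(\theta,\tilde\theta)=\frac{\det\big(f(\theta),f(\tilde\theta)\big)}{\sinh(\theta-\tilde\theta)} . \tag{3.6}
$$

The kernel $k$ is holomorphic on $S\times S$. We shall use twice the following consequence of the maximum principle: if a holomorphic function vanishes when two of its variables coincide, then dividing it by their difference preserves locally uniform $O(g_s^2)$ bounds.

By (3.3), the numerator of $k$ is

$$
\frac1{\sqrt{u\tilde u}}\Big\{u-\tilde u+g_s\big[r_+-\tilde r_+-u\tilde u\,(r_--\tilde r_-)\big]\Big\}+O(g_s^2),
$$

where a tilde denotes evaluation at $\tilde\theta$. The constants omitted in (3.5) drop out. Define

$$
E_j(v,\tilde v)=\alpha_j\big[\,5(v^3+\tilde v^3)-3\kappa_j(v+\tilde v)+12\,v\tilde v\,(v+\tilde v)\big]. \tag{3.7}
$$

The terms of order $g_s$ in the braces which contain $\alpha_1$ are

$$
-\alpha_1(u^2-\tilde u^2)\big(5u^2+5\tilde u^2+7u\tilde u-3\kappa_1\big)=-(u-\tilde u)\,E_1(u,\tilde u).
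$$

In the same way, those containing $\alpha_2$ add up to $-(u-\tilde u)E_2(1/u,1/\tilde u)$. Dividing by $\sinh(\theta-\tilde\theta)$, we obtain

$$
k(\theta,\tilde\theta)=\frac{1-g_s\big(E_1(v_1,\tilde v_1)+E_2(v_2,\tilde v_2)\big)}{\cosh\frac{\theta-\tilde\theta}2}+O(g_s^2), \tag{3.8}
$$

locally uniformly on $S\times S$.

### 3.3 The Determinant

**Lemma.** *Assume (H1) and (H2), and fix $\ell$. Let $P_{j,i}=\sum_{m=1}^\ell v_j(\theta_m)^i$. Then, locally uniformly on $S^\ell$,*

$$
\det_{m,n}k(\theta_m,\theta_n)=\prod_{m<n}\tanh^2\frac{\theta_m-\theta_n}2\;\Big\{1-g_s\sum_{j=1}^2\alpha_j\big(32P_{j,1}^3+2P_{j,3}-6\kappa_jP_{j,1}\big)+O(g_s^2)\Big\}. \tag{3.9}
$$

*Proof.* To compute the first two terms we may take the $\theta_m$ to be distinct. Fix $j$, and abbreviate $z_m=v_j(\theta_m)$ and $P_i=P_{j,i}$. Then

$$
\frac1{\cosh\frac{\theta_m-\theta_n}2}=2\sqrt{z_mz_n}\;C_{mn},\qquad C_{mn}=\frac1{z_m+z_n}.
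$$

Cauchy's identity

$$
\det_{m,n}\frac1{z_m+\tilde z_n}=\frac{\Delta(z)\,\Delta(\tilde z)}{\prod_{m,n}(z_m+\tilde z_n)}
$$

gives the leading term of (3.9).

By Jacobi's formula, $E_j$ contributes the relative correction $-g_s\sum_{m,n}(C^{-1})_{nm}C_{mn}E_j(z_m,z_n)$. In view of (3.7), this sum equals

$$
\alpha_j\Big(10P_3-6\kappa_jP_1+12\sum_{m,n}z_m(C^{-1})_{mn}z_n\Big). \tag{3.10}
$$

To evaluate the last term, border $C$ by one row and one column, with new variables $1/\xi$ and $1/\eta$. Comparing Cauchy's identity for the bordered matrix with its Schur complement gives

$$
\sum_{m,n}\frac{(C^{-1})_{mn}}{(1+\xi z_m)(1+\eta z_n)}=\frac1{\xi+\eta}\Big(1-\prod_m\frac{1-\xi z_m}{1+\xi z_m}\cdot\frac{1-\eta z_m}{1+\eta z_m}\Big).
$$

The product equals $\exp\big(-2P_1(\xi+\eta)-\frac23P_3(\xi^3+\eta^3)-\cdots\big)$. Taking the coefficient of $\xi\eta$, we find

$$
\sum_{m,n}z_m(C^{-1})_{mn}z_n=\frac83P_1^3-\frac23P_3 .
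$$

Substitution in (3.10) gives the term of order $g_s$ in (3.9).

It remains to control the error when some $\theta_m$ are close together. Consider $\det k(\theta_m,\tilde\theta_n)$ as a function of $2\ell$ independent variables, and subtract its terms of order $1$ and $g_s$. By (3.8), the difference is holomorphic and locally uniformly $O(g_s^2)$. It is antisymmetric in the $\theta_m$ and, separately, in the $\tilde\theta_n$. It therefore equals $\Delta(\theta)\Delta(\tilde\theta)\,O(g_s^2)$. Now set $\tilde\theta=\theta$, and note that $\tanh(\delta/2)/\delta$ is holomorphic and nonzero for $|\operatorname{Im}\delta|<\pi$. ∎

## 4. The Multi–Instanton Amplitudes

### 4.1 General Formulae

Let $\theta_0$ be the image of $x_0$ in the strip, and write $\varphi_n=\partial_\theta^n\Phi(\theta_0)$. Since $dx/d\theta=2\sigma/L$, we have $\varphi_1=0$ and

$$
\varphi_2=\frac{4M(x_0)\,\sigma(x_0)^{5/2}}{L^2}\neq0 .
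$$

From now on $v_j$ is evaluated at $x_0$.

**Theorem.** *Assume (H1)–(H3). For every fixed $\ell\ge1$, the expansion (1.1) holds as $N\to\infty$ with $t$ fixed, where*

$$
A=\int_{x_2}^{x_0}y\,dx,\qquad \hat q=\frac1{4\varphi_2}=\frac{(x_2-x_1)^2}{16\,M(x_0)\,\sigma(x_0)^{5/2}}, \tag{4.1}
$$

*and*

$$
\begin{aligned}
a&=\sum_{j=1}^2\alpha_j\big(2v_j^3-6\kappa_jv_j\big)+\frac{\varphi_4}{24\varphi_2^2}-\frac{\varphi_3^2}{24\varphi_2^3}-\frac1{6\varphi_2},\\
b&=32\sum_{j=1}^2\alpha_jv_j^3+\frac{\varphi_4}{12\varphi_2^2}-\frac{\varphi_3^2}{6\varphi_2^3}+\frac1{6\varphi_2}.
\end{aligned} \tag{4.2}
$$

*The root $\hat q^{1/2}$ is the one which points along the image of $\mathcal C_2$ at $\theta_0$.*

*Proof.* Insert (3.9) in (3.6) and apply Laplace's method. The image of $\mathcal C_2$ has finite length and lies in a compact subset of $S$, so (3.9) is uniform on the domain of integration. By (H3), the region where some $\theta_m$ lies outside a small neighborhood of $\theta_0$ gives an exponentially small relative error.

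Inside this neighborhood, straighten the contour and put

$$
\theta_m=\theta_0+\epsilon s_m,\qquad \epsilon=2(g_s\hat q)^{1/2},\qquad s_m\in\mathbb R .
$$

Then $\epsilon^2=g_s/\varphi_2$, and

$$
\frac{\Phi(\theta_m)}{g_s}=\frac A{g_s}+\frac{s_m^2}2+\epsilon\,\frac{\varphi_3}{6\varphi_2}s_m^3+\epsilon^2\frac{\varphi_4}{24\varphi_2}s_m^4+\cdots,
$$

$$
\tanh^2\frac{\theta_m-\theta_n}2=\frac{\epsilon^2}4(s_m-s_n)^2\Big(1-\frac{\epsilon^2}6(s_m-s_n)^2+\cdots\Big).
$$

The leading term is a Gaussian matrix integral of rank $\ell$:

$$
e^{-\ell A/g_s}\Big(\frac\epsilon2\Big)^{\ell^2}\frac1{\ell!}\int_{\mathbb R^\ell}\Delta^2(s)\prod_m e^{-s_m^2/2}\frac{ds_m}{2\pi}
=e^{-\ell A/g_s}\,(g_s\hat q)^{\ell^2/2}\,\frac{G_2(\ell+1)}{(2\pi)^{\ell/2}} .
$$

The terms of relative order $\epsilon$ and $\epsilon^3$ are odd under $s\to-s$ and integrate to zero.

At order $\epsilon^2$ we need three averages in the Gaussian ensemble. By Wick's theorem they are

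$$
\Big\langle\sum_m s_m^4\Big\rangle=2\ell^3+\ell,\qquad
\Big\langle\Big(\sum_m s_m^3\Big)^2\Big\rangle=12\ell^3+3\ell,\qquad
\Big\langle\sum_{m<n}(s_m-s_n)^2\Big\rangle=\ell^3-\ell .
$$

To this order, the braces in (3.9) are evaluated at $\theta_m=\theta_0$, where $P_{j,i}=\ell\,v_j^i$. The relative correction is therefore $-g_s$ times

$$
\sum_{j=1}^2\alpha_j\big(32\ell^3v_j^3+2\ell v_j^3-6\ell\kappa_jv_j\big)+\frac{\varphi_4}{24\varphi_2^2}(2\ell^3+\ell)-\frac{\varphi_3^2}{72\varphi_2^3}(12\ell^3+3\ell)+\frac{\ell^3-\ell}{6\varphi_2}.
$$

This is $\ell a+\ell^3b$. The remaining error is $O(\epsilon^4)=O(g_s^2)$. ∎

### 4.2 The Instanton Gas and its Free Energy

Define the connected amplitudes by the power series in $\zeta$

$$
\log\sum_{\ell\ge0}\zeta^\ell Z^{(\ell)}=\sum_{\ell\ge1}\zeta^\ell e^{-\ell A/g_s}F^{(\ell)} .
$$

**Corollary.** *Under (H1)–(H3), and for fixed $\ell$,*

$$
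\begin{aligned}
F^{(1)}&=\Big(\frac{g_s\hat q}{2\pi}\Big)^{1/2}\Big\{1-g_s(a+b)+O(g_s^2)\Big\},\\
F^{(\ell)}&=\frac{(-1)^{\ell-1}}\ell\Big(\frac{g_s\hat q}{2\pi}\Big)^{\ell/2}\Big\{1-\ell\,g_s\,(a+b+\hat q)+O(g_s^2)\Big\},\qquad \ell\ge2 .
\end{aligned} \tag{4.3}
$$

*Proof.* By the theorem, $Z^{(\ell)}/(Z^{(1)})^\ell$ is of order $g_s^{\ell(\ell-1)/2}$. This is the ultra–diluteness observed in [4]. For $\ell=2$ the ratio is $g_s\hat q+O(g_s^2)$. With $X=\zeta Z^{(1)}$ we thus have, coefficient by coefficient in $X$,

$$
\log\big(1+X+g_s\hat qX^2+O(g_s^2)\big)=\log(1+X)+g_s\hat q\,\frac{X^2}{1+X}+O(g_s^2).
$$

The coefficient of $X$ is $1$. For $\ell\ge2$, the coefficient of $X^\ell$ is $\frac{(-1)^{\ell-1}}{\ell}(1-\ell g_s\hat q)+O(g_s^2)$. Inserting (1.1) for $Z^{(1)}$ gives (4.3). ∎

### 4.3 Explicit Expressions in Terms of the Moment Function

The proof is now complete. To compare with [4], we rewrite (4.2) in the variable $x$. In this subsection, functions without an argument are evaluated at $x_0$.

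Put $\dot x=2\sigma/L$, so that $\dot x^{-2}=(\sigma'^2-4\sigma)/4\sigma^2$. The chain rule gives

$$
\varphi_2=\dot x^2M\sqrt\sigma,\qquad
\frac{\varphi_3}{\dot x\,\varphi_2}=\frac{2M'}M+\frac{4\sigma'}\sigma,\qquad
\frac{\varphi_4}{\dot x^2\varphi_2}=\frac{3M''}M+\frac{15M'\sigma'}{M\sigma}+\frac{49\sigma'^2}{4\sigma^2}+\frac{11}\sigma .
$$

For the endpoint terms let $\rho_j=v_j^2$, so that $\rho_2=1/\rho_1=(x_0-x_1)/(x_0-x_2)$. Then (3.2) gives

$$
\alpha_jv_j=-\frac{\rho_j}{24L^2M(x_j)\sqrt\sigma},\qquad \kappa_j=4-\rho_j+L_j\frac{M'(x_j)}{M(x_j)} .
$$

Substituting in (4.2), we find

$$
\begin{aligned}
-\sqrt\sigma\;a={}&\sum_{j=1}^2\Big(\frac{\rho_j(\rho_j-3)}{3L^2M(x_j)}-\frac{\rho_j\,M'(x_j)}{4L_j\,M(x_j)^2}\Big)\\
&+\frac{M'^2}{6M^3}-\frac{M''}{8M^2}+\frac{\sigma'M'}{24\,\sigma M^2}+\frac{19\sigma'^2-60\sigma}{96\,\sigma^2M},
\end{aligned} \tag{4.4}
$$

$$
-6\sqrt\sigma\;b=\sum_{j=1}^2\frac{8\rho_j^2}{L^2M(x_j)}+\frac{4M'^2}{M^3}-\frac{3M''}{2M^2}+\frac{17\,\sigma'M'}{2\,\sigma M^2}+\frac{77\sigma'^2-36\sigma}{8\,\sigma^2M}. \tag{4.5}
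$$

In [4] the constants $a$ and $b$ are called $\partial_s\widehat F_1$ and $\frac16\partial_s^3\widehat F_0$. With $\sigma'=2x_0-x_1-x_2$, the right–hand sides of (4.4) and (4.5) agree term by term with the expressions in braces given for them in section 4.3 of that paper.

Two points of normalization should be noted. First, the prefactor $1/\sqrt{(x_0-x_1)(x_0-x_2)}$ of [4] must be read as $-1/\sqrt\sigma$ in our branch. This is the positive root when $x_0$ lies to the left of the cut. Second, the expression labeled $\frac16\partial_s^3\widehat F_0$ in the arXiv version is $6b$ rather than $b$. This is only a misprint, since the values used in section 4.4 of [4] agree with ours, as we now check.

### 4.4 The Cubic Matrix Model

Take $V=-x+x^3/3$. For $0<r<1/3$ and $c=\sqrt{1-2r}$, the one–cut solution is

$$
t=2rc,\qquad x_{1,2}=c\mp2\sqrt r,\qquad x_0=-c,\qquad M=1 .
$$

Suitable contours are obtained from the steepest–descent paths described in section 2 of [18], after an affine change of variable. At the saddle,

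$$
\sqrt\sigma=-2\sqrt{1-3r},\qquad \sigma'^2=16(1-2r),\qquad \rho_1+\rho_2=\frac{2(1-r)}{1-3r}.
$$

Equations (4.1), (4.4) and (4.5) then give

$$
\hat q=-\frac{r}{32(1-3r)^{5/2}},\qquad
a=\frac{-8+60r-57r^2}{192\,r(1-3r)^{5/2}},\qquad
b=\frac{8+84r-183r^2}{96\,r(1-3r)^{5/2}} .
$$

These are the values which were tested in [4] against the trans–series solution of the pre–string equation.

After multiplication by $(1-3r)^{5/2}$, the three constants tend to $-\frac1{96}$, $\frac{17}{192}$ and $\frac{47}{96}$ as $r\to1/3$. These match the numbers obtained in [4] from the Painlevé I equation. This last comparison is only a consistency check, because our error bound is not uniform near the critical point.

## 5. Conclusions and Outlook

Under (H1)–(H3), the multi–instanton formula follows from the exact identity (2.2), Cauchy's determinant and a Gaussian integral. The double zeros of $\prod\tanh^2\frac{\theta_m-\theta_n}{2}$ produce both the power $g_s^{\ell^2/2}$ and the Barnes function. Thus the Gaussian partition function, which serves as a regulator in [4], is here an outcome of the calculation. The two–loop coefficient splits into a Gaussian average at the saddle and one Airy correction for each endpoint.

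The lemma of section 3.3 does not require the points $\theta_m$ to be close to each other, so it can also serve as a starting point for eigenvalues distributed among several saddles. It would be interesting to find an equally short argument which is uniform in the double–scaling limit, or which allows $\ell$ to grow with $N$.

## A. Normalization of the Plancherel–Rotach Expansion

We explain how (3.3) and (3.4) are read off from the Riemann–Hilbert analysis of [15, 16], in the form given in [17]. The potential of [17] is our $V/t$. Its degree $n$ is our $N$, and its functions $\beta^2$, $2n\tilde\phi$, $2n\phi$ are our $u$, $\Phi_1/g_s$, $\Phi_2/g_s$. In this appendix $\sigma_1$ and $\sigma_3$ denote Pauli matrices.

The solution $Y$ of the Riemann–Hilbert problem has first column $(p_N,\,-2\pi i\,p_{N-1}/h_{N-1})^T$. Outside an arbitrarily small neighborhood of the cut it factorizes as

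$$
Y=D_N\,R\,P\,e^{(V-\Phi)\sigma_3/2g_s},\qquad P=B\,u^{\sigma_3/2}B^{-1},\qquad B=\frac12\begin{pmatrix}1&1\\ i&-i\end{pmatrix}.
$$

Here $D_N$ is a constant diagonal matrix of determinant one, and $R=1+g_sR_1+O(g_s^2)$.

The matrix $R_1$ is the sum of the polar parts, at the two endpoints, of the first–order jumps of $R$. By equations (3.22) and (4.11)–(4.13) of [17], these are the polar parts of

$$
\frac{-5u\,(\sigma_3+i\sigma_1)+7u^{-1}(\sigma_3-i\sigma_1)}{72\,\Phi_1}\ \text{ at }x_1,\qquad
\frac{7u\,(\sigma_3+i\sigma_1)-5u^{-1}(\sigma_3-i\sigma_1)}{72\,\Phi_2}\ \text{ at }x_2 .
$$

The first column of $P$ is $B\,(u^{1/2},u^{-1/2})^T$, and

$$
B^{-1}(\sigma_3+i\sigma_1)B=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad
B^{-1}(\sigma_3-i\sigma_1)B=\begin{pmatrix}0&0\\2&0\end{pmatrix}.
$$

This gives (3.3) and (3.4), with $B_N=\operatorname{diag}\big(1,-\frac1{2\pi i}\big)D_NB$. Since $\det B=-i/2$, we have $\det B_N=1/4\pi$.

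Suppose now that $\mathcal C_1$ leaves the real axis. The lens and the Airy parametrices are constructed in a neighborhood of the cut, where $\mathcal C_1$ is real, and they require only (H1). On the remainder of $\mathcal C_1$ the jump of $R$ is

$$
P\begin{pmatrix}1&e^{-\Phi/g_s}\\0&1\end{pmatrix}P^{-1}.
$$

By (H2) and the growth of $\operatorname{Re}V$, this differs from the identity by an exponentially small amount in $L^1\cap L^\infty$. The small–norm argument uses nothing else about this part of the contour. Hence $R$ exists for large $N$ and has the same expansion.

Finally, $f$ does not change under small deformations of $\mathcal C_1$ away from the cut. The estimate (3.3) therefore also holds near the points of $\mathcal C_1\setminus[x_1,x_2]$.
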